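# THE VISIBLE ATOMS OF A DIRICHLET PROCESS OBSERVED WITH ERROR, WITH APPLICATIONS TO ESTIMATING THE INDEX OF A MIXTURE

Claude

*Autonomous unpublished manuscript*

A distribution $G$ on the line is chosen by a Dirichlet process with parameter $\alpha$, and a sample of size $n$ from $G$ is observed with additive errors of known density. We ask which atoms of $G$ the observations reveal. It is assumed that $\alpha$ has a density of bounded variation and moments of all orders, and that the errors are normal or belong to a class containing the Laplace, logistic, Cauchy and Student laws.

For an atom at $x$ there is a sharp boundary at mass $\exp\{-Ls(x)\}$. Here $L$ is $\log n/(2\log\log n)$ for normal errors and $\log n$ for the others, and $s$ solves a linear equation of potential theory. Allowing any fixed relative margin in the exponent, the heavier atoms all reappear in a draw from the posterior, with probability tending to one. The lighter atoms are asymptotically independent of the data in total variation.

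For a smooth family of parameters $\alpha_u$ this yields local asymptotic normality, with an explicit information matrix, and a normal limit for the posterior of $u$. Applications are given to the Bayes risk in Antoniak's normal example and to the number of distinct values in the unobserved sample.

*Key words and phrases.* Dirichlet process, mixing distribution, deconvolution, Gauss quadrature, Green potential, local asymptotic normality.

**1. Introduction.** A sample of size $n$ from a Dirichlet process with nonatomic parameter $\alpha$, of total mass $M$, contains about $M\log n$ distinct values. These values are independent draws from $\alpha/M$, so a single long sample determines both the size and the shape of $\alpha$. This is discussed by Antoniak [1, Section 4] and by Korwar and Hollander [8]. In his Section 5 Antoniak supposes that the sample is seen only through errors. He poses the problem of estimating the index $u$ of a mixture $\int\mathscr D(\alpha_u)\,dH(u)$, and works out a normal example with two observations. The two sections together suggest a question: *which of the distinct values survive the errors?*

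One might guess that the survivors are the atoms of mass above $n^{-1/2}$. They would be half of the distinct values, and would still be a fair sample from $\alpha/M$. To first order this is right for Laplace errors. It is wrong for logistic, Cauchy, Student and normal errors, because the atoms screen one another. The mass needed for an atom to be seen depends on how many visible atoms lie near it.

Suppose, for example, that the error density is analytic in a strip of half-width $b$, in the sense of Definition 1 below. Then the critical mass at $x$ is $n^{-s(x)}$, where

$$s(x)+2\int\log\coth\frac{\pi|x-y|}{4b}\;s(y)\,\alpha(dy)=\frac12 .$$

For normal errors the kernel becomes logarithmic and the scale changes. In either case the visible atoms have intensity proportional to $s\alpha$, and this measure takes the place of $\alpha$ in inference about the index. All our probabilities are computed with $G$ random, as the model prescribes, and $\alpha$ is always regular in the sense of Definition 2.

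Methods for learning $\alpha$ from noisy data go back to Escobar and West [5] and Liu [10]. Nguyen [13] obtained rates for an atomic base measure from many samples, and left open the case of a nonatomic base measure observed indirectly. Ascolani, Lijoi, Rebaudo and Zanella [3] studied the posterior of $M$ when the data come from a finite mixture. Yang, Xia, Ho and Jordan [19] asked about the number of clusters when they come from the Dirichlet model itself. Rates of recovery for a mixing distribution are given in [2], [4] and [12]. The closest work is [11], which obtains local recovery rates for infinite normal mixtures, including posterior contraction at a fixed mixing distribution. We know of no earlier determination of the boundary between the visible and the hidden atoms.

Several of our tools are borrowed. Moment matching and Gauss quadrature are used for mixtures by Ghosal and van der Vaart [7] and Wu and Yang [18]. Nonnegative test functions vanishing at the atoms are classical in the moment problem, and are used for deconvolution in [15] and [18]. The idea that an equilibrium problem decides which atoms a quadrature rule finds comes from Rakhmanov [14] and Kuijlaars [9]. The additional step here is to show that quadrature absorbs the light atoms into the heavy ones while leaving the *distribution* of the heavy ones almost unchanged.

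Section 2 constructs $s$, and Section 3 contains two lemmas. The main results are Theorem 1 in Section 4, on the visible atoms, and Theorem 2 in Section 5, on the hidden ones. Section 6 treats estimation of the index. Sections 7 and 8 apply the theory to a location problem and a counting problem.

**2. The horizon of a Dirichlet process.** The index $u$ has distribution $H$. Given $u$, $G\in\mathscr D(\alpha_u)$, and $\theta_1,\dots,\theta_n$ is a sample from $G$. We observe $X=(X_1,\dots,X_n)$, where $X_i=\theta_i+e_i$ and the errors $e_i$ are independent of everything else, with known density $f$. When $H$ is degenerate we drop the index. Fourier transforms are marked by a circumflex, and $C$ denotes constants not depending on $n$.

DEFINITION 1. The density $f$ has *width* $b$, $0\le b<\infty$, if $\log f$ is Lipschitz and

(i) for each $\beta>b$, $\inf_\xi e^{\beta|\xi|}|\hat f(\xi)|>0$;

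(ii) for each $\beta\in(0,b)$, $f$ extends analytically to a neighborhood of the strip $|\operatorname{Im}z|\le\beta$, and $|f(x+iy)|\le C_\beta f(x)$ for $|y|\le\beta$.

The normal density $\mathscr N(0,\tau^2)$ is assigned width $b=\infty$. We put

$$L=\log n\quad(b<\infty),\qquad L=\frac{\log n}{2\log\log n}\quad(b=\infty).$$

The Laplace density has width $0$, the standard logistic has width $\pi$, and Student's density with $k$ degrees of freedom has width $k^{1/2}$. Throughout the paper $f$ has a width.

DEFINITION 2. A nonnull finite measure $\alpha$ is *regular* if it has a density $a$ of bounded variation and moments of all orders. We write $M=\alpha(\mathbb R)$. A sequence of regular measures $\alpha_n$ is *near* $\alpha$ if the variation of $a_n$ and each absolute moment are bounded in $n$, and $\int(\sqrt{a_n}-\sqrt a)^2dx=O(1/L)$.

We use Ferguson's gamma representation [6]. Let $\Pi=\{(x_j,t_j)\}$ be a Poisson process on $\mathbb R^2$ with intensity $\alpha(dx)\exp(-e^{-t})\,dt$, and put

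$$w_j=e^{-t_j},\qquad T=\sum w_j,\qquad p_j=w_j/T,\qquad G=\sum p_j\delta_{x_j}.$$

We call $x_j$ the *location*, $w_j$ the *weight* and $t_j$ the *level* of the atom. The variable $T$ is gamma with shape $M$, and $\log(1/p_j)=t_j+\log T$. For a function $k\ge0$, the locations of the points with $t_j\le k(x_j)$ form a Poisson process with intensity

$$(k(x)+O(1))\,\alpha(dx),\tag{1}$$

where the $O(1)$ term is at most one in absolute value.

Let $\kappa_\beta(x)=\tanh(\pi x/4\beta)$ for $0<\beta<\infty$, and $\kappa_\infty(x)=x$. Put $g_\beta=-\log|\kappa_\beta|$ and $g_0=0$.

DEFINITION 3. The *horizon* of $\alpha$ for width $b$ is the function $s\in L^2(\alpha)$ satisfying

$$s(x)+2\int g_b(x-y)s(y)\,\alpha(dy)=c\qquad\text{for all }x.\tag{2}$$

Here $c=\frac12$ if $b<\infty$. If $b=\infty$, the constant $c$ is determined by the condition $\int s\,d\alpha=1$.

PROPOSITION 1. *A regular measure has a unique horizon. It is Hölder continuous of order $\frac12$, and $\inf s>0$. If $b=\infty$, then $s(x)\le C\log(2+|x|)$. If $b<\infty$, then $s\le\frac12$, and the horizon for width $\beta$ tends uniformly to $s$ as $\beta\to b$.*

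PROOF. Let $\mathscr G$ be the operator on $L^2(\alpha)$ with kernel $g_b(x-y)$. It is Hilbert–Schmidt. For $0<b<\infty$,

$$g_b(x)=2\sum_{m\text{ odd}}m^{-1}e^{-m\pi|x|/2b}\tag{3}$$

is a sum of positive definite functions. Hence for finite $b$ we have $\mathscr G\ge0$ and $s=\frac12(I+2\mathscr G)^{-1}1$.

The kernel $g_\infty$ is the limit in $L^2(\alpha\times\alpha)$ of $g_\beta-\log(4\beta/\pi)$ as $\beta\to\infty$. So for $b=\infty$ the operator is nonnegative on the functions of $\alpha$-mean zero. Writing $s=1/M+s_0$ and projecting (2) on these functions gives a unique $s_0$.

In both cases (2) then defines $s$ at every point. We have $|g_b(x)-g_b(x')|\le|\log|x/x'||$ and $|g_b(x)|\le C+|\log|x||$, so Schwarz's inequality gives the Hölder and growth bounds. For finite $b$, $g_\beta\to g_b$ in $L^2(dx)$ as $\beta\to b$. The horizons therefore converge in $L^2(\alpha)$, and by (2) uniformly.

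It remains to prove positivity when $b>0$. Use (2) to extend $s$ continuously to $\Omega=\{|\operatorname{Im}z|<b\}$. Its distributional Laplacian is the measure $4\pi s\alpha$ on the real axis. If $b<\infty$, then $s\to\frac12$ at the boundary and at infinity. If $b=\infty$, then $s(z)=c+2\log|z|+o(1)$ at infinity. The set $\{s<0\}$ is thus relatively compact in $\Omega$. On it $s$ is superharmonic with boundary values zero, so the set is empty. It follows from (2) that $s\le\frac12$ for finite $b$.

Above the real axis $s$ is harmonic and positive. Harnack's inequality in a disc tangent to the axis at $x$ gives $s(x+i\rho)\ge\rho/C$ for small $\rho$. But if $s(x)=0$, then $s(y)\le C|y-x|^{1/2}$, and (2) gives

$$s(x+i\rho)\le\int\log\Big(1+\frac{\rho^2}{(x-y)^2}\Big)s(y)\,\alpha(dy)+O(\rho^2)=O(\rho^{3/2}).$$

So $s$ has no zero, and its behavior at infinity shows that $\inf s>0$. □

**3. Properties of the principal atoms.** The proofs use a slightly perturbed horizon. If $b<\infty$, choose $\beta\in(0,\infty)$ and put $\lambda=1$. If $b=\infty$, put $\beta=\infty$ and choose $\lambda>0$. The *trial horizon* $h$ is $\lambda L$ times the horizon of $\alpha$ for width $\beta$. With $\kappa=\kappa_\beta$ and $Q=e^{-\lambda Lc}$, equation (2) becomes

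$$2\int\log|\kappa(x-y)|\,h(y)\,\alpha(dy)=h(x)+\log Q.\tag{4}$$

Note that $Q=n^{-1/2}$ if $b<\infty$, and $Q=n^{o(1)}$ if $b=\infty$.

Let $S=\{j:t_j\le h(x_j)\}$ and $r=|S|$. A point of $\Pi$ is *principal* if $t_j\le2\log n$. Fix $\eta\in(0,\frac12)$ and put $B=L^\eta$. An event has *overwhelming probability* if its complement has probability $O(L^{-k})$ for every $k$.

LEMMA 1. *Let $\Pi$ have parameter $\alpha_n$ near a regular $\alpha$, and let $h$ be a trial horizon of $\alpha$. The following hold with overwhelming probability.*

(a) *There are at most $L^2$ principal points. Their locations lie in $[-B,B]$, and any two differ by at least $e^{-\sqrt L}$ in each coordinate. The other points have total weight at most $n^{-3/2}$, and $e^{-\sqrt L}\le T\le L$.*

(b) *$|r-\int h\,d\alpha|\le L^{3/4}$, and $t_j\le\frac12\log n$ for $j\in S$.*

(c) *For every principal $j$,*

$$\Big|\log\prod_{i\in S,\ i\ne j}\kappa(x_j-x_i)^2-h(x_j)-\log Q\Big|\le L^{3/4}.$$

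PROOF. The number of principal points is Poisson with mean $O(\log n)=L^{1+o(1)}$. The expected number outside $[-B,B]$ is $O(B^{-k}\log n)$ for every $k$. The expected number of close pairs is $O(e^{-\sqrt L}\log^2n)$, and the expected weight of the other points is $O(n^{-2})$. Together with the gamma law of $T$, this proves (a).

By (1), $r$ is Poisson with mean $\int h\,d\alpha+O(\sqrt L)$. The bound on the levels is immediate for finite $b$. For $b=\infty$ and small $\eta'>0$, we have $h\le\frac12\log n$ on $|x|\le L^{\eta'}$, and with overwhelming probability $S$ has no point elsewhere. This proves (b).

For fixed $|y|\le B$, the sum $\sum_{i\in S}2\log|\kappa(y-x_i)|$ is a Poisson integral whose $p$th cumulant is $O(L\log^pL)$. By (1), (4) and Schwarz's inequality applied to $a_n-a$, its mean is $h(y)+\log Q+O(\sqrt L\log L)$. Its central moment of order $2p$ is $O(L^p\log^{2p}L)$. So the inequality in (c) holds at $y$ with overwhelming probability, uniformly in $y$. By Mecke's formula, the expected number of principal points in $[-B,B]$ at which it fails is at most $O(\log n)$ times the largest failure probability. □

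The next lemma converts a bound on integrals into a statement about a single atom.

LEMMA 2. *Let $\mu,\mu'$ be finite measures on an interval, and let $I$ be a subinterval. Let $A,F\ge0$ satisfy $F\le C_0A$ off $I$, and $|F/F_0-1|\le\delta\le\frac12$ on $I$, where $C_0,F_0$ are positive constants. If $\int A\,d\mu$, $\int A\,d\mu'$ and $|\int F\,d(\mu'-\mu)|$ are all at most $R$, then*

$$|\mu'(I)-\mu(I)|\le4\delta\mu(I)+2(C_0+1)R/F_0.$$

PROOF. We have $|\int_IF\,d(\mu'-\mu)|\le(C_0+1)R$. Hence

$$|\mu'(I)-\mu(I)|\le(C_0+1)R/F_0+\delta\{2\mu(I)+|\mu'(I)-\mu(I)|\}.\qquad\square$$

**4. Visible atoms.** Let $(u',\Pi',G')$ be drawn from the posterior distribution of $(u,\Pi,G)$, independently of the latter given $X$. The two triples are then exchangeable. Write $s_u$ for the horizon of $\alpha_u$.

DEFINITION 4. An atom of $G$ and an atom of $G'$ are *twins* if their locations differ by at most $\delta_n=\exp(-L^{3/4})$, and so do the logarithms of their masses.

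THEOREM 1. *Let every $\alpha_u$ be regular, let $H$ be arbitrary, and let $0<\varepsilon<1$. With probability tending to one, every atom of $G$ with*

$$t_j\le(1-\varepsilon)Ls_u(x_j)$$

*has a twin in $G'$.*

Informally, the posterior knows both the position and the mass of every atom within the horizon. We first find a class of functions whose integrals the data determine accurately.

Suppose that $b<\beta<\infty$, or that $b=\infty$ and $\lambda<1$. Put $\omega(y)=\exp(-y^2/4\tau^2)$, with $\tau=1$ if $b<\infty$. Let $\mathscr A$ consist of the functions

$$\omega(y)\prod_{i=1}^k\kappa(y-y_i)^2,\qquad|y_i|\le\sqrt L,$$

with the restriction $k\le(1+\lambda)L/2$ when $b=\infty$. Put $Q_0=n^{-1/2}$ if $b<\infty$, and $Q_0=n^{-(1-\lambda)/8}$ if $b=\infty$. Then $Q_0\le Q$ for large $n$.

LEMMA 3. *The functions in $\mathscr A$ are bounded by $Cn^{1/2}Q_0$. Uniformly over all priors for $G$, with overwhelming probability*

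$$\sup_{A\in\mathscr A}\Big|\int A\,d(G-G')\Big|\le Q_0e^{\sqrt L}.\tag{5}$$

PROOF. Put $\Psi(\xi)=\sup_{\mathscr A}|\hat A(\xi)|$. We claim that

$$\int\Psi/|\hat f|\,d\xi\le Cn^{1/2}Q_0.\tag{6}$$

If $b<\infty$, then $|\kappa|\le1$ on $|\operatorname{Im}y|\le\beta$. Shifting the line of integration gives $\Psi(\xi)\le Ce^{-\beta|\xi|}$, and Definition 1(i) gives (6). If $b=\infty$, a shift by $2\tau^2|\xi|$ gives

$$\Psi(\xi)\le e^{-\tau^2\xi^2}\int(\sqrt L+|x|+2\tau^2|\xi|)^{(1+\lambda)L}\omega(x)\,dx.$$

Since $L\log L\sim\frac12\log n$, the integral in (6) is then at most $(C\sqrt L)^{(1+\lambda)L}=n^{(1+\lambda)/4+o(1)}$. This proves (6), and Fourier inversion gives the first assertion.

The empirical characteristic function of $X$ is within $n^{-1/2}$ of $\hat G\hat f$ in mean, at each $\xi$. The same holds for $G'$, since $(G',X)$ has the law of $(G,X)$. Thus $E|\hat G-\hat G'|\le2n^{-1/2}/|\hat f|$. By Fourier inversion and (6), the supremum in (5) has expectation at most $CQ_0$. Now apply Markov's inequality. □

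PROOF OF THEOREM 1. First fix $\alpha$. By Proposition 1 we can choose $\beta>b$, or $\lambda<1$, so that $h\ge(1-\varepsilon/2)Ls$. With $\gamma=\frac12\varepsilon\inf s$, the atoms in question satisfy $t_j\le h(x_j)-\gamma L$. We show that for large $n$ they all have twins whenever $\Pi$ satisfies (a)–(c), $\Pi'$ satisfies (a), and (5) holds.

Fix such a $j$, and put

$$A(y)=\omega(y)\prod_{i\in S}\kappa(y-x_i)^2,\qquad F(y)=A(y)/\kappa(y-x_j)^2.$$

Both functions belong to $\mathscr A$. For principal $i\notin S$ we have $t_i>h(x_i)$, so (a) and (c) give $p_iA(x_i)\le Qe^{o(L)}$. The points which are not principal contribute at most $Cn^{-1}e^{\sqrt L}Q_0$ to $\int A\,dG$. Using (5), and using (c) at $x_j$, we obtain

$$\int A\,dG+\int A\,dG'\le Qe^{o(L)},\qquad p_jF(x_j)\ge Qe^{\gamma L-o(L)}.$$

Let $\rho=e^{-\gamma L/3}$ and $I=[x_j-\rho,x_j+\rho]$. Off $I$ we have $F\le C\rho^{-2}A$. On $I$ the logarithmic derivative of $F$ is $O(Le^{\sqrt L})$, by the separation in (a). Lemma 2 therefore gives

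$$|G'(I)-G(I)|\le\rho e^{o(L)}G(I).$$

Each of $G$ and $G'$ has at most one principal atom in $I$. Their atoms which are not principal have total mass at most $n^{-3/2}e^{\sqrt L}$, whereas $p_j\ge n^{-1/2}/L$. Hence $G'$ has a principal atom in $I$, and it is a twin of $x_j$.

For a general $H$, each $u$ admits every choice of $\beta$ or $\lambda$ sufficiently close to $b$ or $1$. So one choice serves a set of indices of probability arbitrarily close to one. Apply Lemma 1 conditionally on $u$, and its part (a) conditionally on $u'$. Dominated convergence and Lemma 3 complete the proof. □

The same proof applies to the prior $\frac12\mathscr D(\alpha)+\frac12\mathscr D(\alpha_n)$, where $\alpha_n$ is near $\alpha$, with the horizon of $\alpha$ used for both components. So does the proof of the next corollary.

COROLLARY 1.1. *Let $\varphi$ be bounded and Lipschitz, and let $k\ge0$ be Hölder continuous. Put*

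$$N=\sum_{t_j\le Lk(x_j)}\varphi(x_j),$$

*and define $N'$ in the same way from $\Pi'$. On the event that $k\le(1-\varepsilon)\min(s_u,s_{u'})$ everywhere, $N-N'=O_P(L^{1/4})$.*

PROOF. Apply Theorem 1 in both directions. By (a), the twin relation is one-to-one among principal atoms. The levels of twins differ by $\log(T/T')+O(\delta_n)=O_P(1)$. Hence, with probability tending to one, an atom which is counted while its twin is not has level within $L^{1/4}$ of $Lk(x_j)$. There are $O_P(L^{1/4})$ such atoms. The pairs counted in both sums contribute $O(L^2\delta_n)$. □

COROLLARY 1.2. *Under the hypotheses of Theorem 1, $\int\varphi\,d\alpha_{u'}-\int\varphi\,d\alpha_u=O_P(L^{-1/2})$ for every bounded Lipschitz $\varphi$.*

PROOF. For a small positive constant $k$, the event in Corollary 1.1 has probability close to one. By (1), $N=Lk\int\varphi\,d\alpha_u+O_P(\sqrt L)$, and likewise for $N'$. □

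Thus one noisy sample still determines $\alpha$ in the limit, with no parametric assumption on the family.

**5. Hidden atoms.** We now show that the horizon cannot be moved outward.

THEOREM 2. *Let $\alpha$ be regular with horizon $s$. Let $G\in\mathscr D(\alpha_n)$, where $\alpha_n$ is near $\alpha$; in particular $\alpha_n=\alpha$ is allowed. For $\varepsilon>0$ let*

$$D=\{(x_j,t_j):t_j>(1+\varepsilon)Ls(x_j)\}.$$

*Let $X^\circ$ be generated like $X$, after the atoms in $D$ have been deleted and $G$ has been renormalized. Then the total variation distance between the laws of $(X,D)$ and $(X^\circ,D)$ tends to zero.*

The variable $X^\circ$ is independent of $D$. (It is given a fixed value if no atom remains, an event of vanishing probability.) So the theorem says that the posterior distribution of $D$ merges with its prior distribution.

PROOF. Suppose first that $b>0$. Choose $\beta<b$, or $\lambda>1$, so that $h\le(1+\varepsilon/2)Ls$. If $b=\infty$, choose $\eta$ so that $\lambda(1-2\eta)>1$. With $\gamma=\frac12\varepsilon\inf s$, the points of $D$ satisfy $t_j>h(x_j)+\gamma L$. Put $\rho=e^{-\gamma L/3}$.

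Form the measures $\sum w_j\delta_{x_j}$ over three sets of points: $\mu$ over $S$, $\chi$ over the principal points of $D$, and $\mu_0$ over the remaining principal points. The estimates below are made on the event of Lemma 1.

*Step 1. Absorbing $\chi$ into $\mu$.* If $b=\infty$, put $z(y)=y$ and $W=1$. If $b<\infty$, let $\bar x_j=\lfloor L^2x_j\rfloor/L^2$ and put

$$z(y)=e^{\pi y/2\beta},\qquad W(y)=\prod_{j\in S}(z(y)+z(\bar x_j))^{-2}.$$

In both cases put

$$A(y)=W(y)\prod_{j\in S}(z(y)-z(x_j))^2,\qquad\mathscr V=\operatorname{span}\{z^pW:0\le p<2r\}.$$

For finite $b$ we have $\kappa(y-x)=(z(y)-z(x))/(z(y)+z(x))$, and $\operatorname{Re}z(y)\ge0$ on $|\operatorname{Im}y|\le\beta$. Rounding thus changes each of the $O(L)$ factors of $W$ by a factor $1+O(L^{-2})$. So in both cases

$$\tfrac12\prod_{j\in S}|\kappa(y-x_j)|^2\le|A(y)|\le2\prod_{j\in S}|\kappa(y-x_j)|^2,\qquad|\operatorname{Im}y|\le\beta.\tag{7}$$

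Apply Gauss quadrature [16, Section 3.4] to the image of $W\cdot(\mu+\chi)$ under $z$. It gives a unique positive measure $\mu^*$ with $r$ atoms which agrees with $\mu+\chi$ on $\mathscr V$. Its atoms lie in $[-B,B]$.

Let $A^*\ge0$ be formed like $A$, with the same $W$ but with the atoms of $\mu^*$ as zeros. Then $A-A^*\in\mathscr V$. By (7) and (c),

$$\int A\,d\mu^*=\int(A-A^*)\,d(\mu+\chi)\le\int A\,d\chi\le Qe^{-\gamma L+o(L)}.\tag{8}$$

*Step 2. The atoms hardly move.* For $j\in S$, let $F=A/(z-z(x_j))^2$ and $I=[x_j-\rho,x_j+\rho]$. Since $F\in\mathscr V$, the separation in (a) gives

$$\int F\,d(\mu^*-\mu)=\int F\,d\chi\le e^{o(L)}\int A\,d\chi.$$

By (7) and (c), $w_jF(x_j)\ge Qe^{-o(L)}$. On $[-B,B]\setminus I$ we have $F\le\rho^{-2}e^{O(B)}A$. On $I$ the logarithmic derivative of $F$ is $O(Le^{\sqrt L})$. Lemma 2 and (8) now give $|\mu^*(I)-w_j|\le\rho e^{o(L)}w_j$.

The $r$ intervals are disjoint, so each contains exactly one atom of $\mu^*$. Its location and weight satisfy

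$$|x_j^*-x_j|\le\rho,\qquad|w_j^*/w_j-1|\le\rho e^{o(L)}.\tag{9}$$

*Step 3. Their distribution hardly changes.* Order the points of $S$ by location. Condition on all points outside $S$, on $r$, and, for finite $b$, on the $\bar x_j$. This fixes $W$ and $\chi$.

Let $m=(\int z^pW\,d\mu)_{p<2r}$, and let $m_\chi$ be the corresponding fixed vector for $\chi$. A positive measure with $r$ atoms is determined by this vector. Thus $\mu$ and $\mu^*$ are the same function of $m$ and of $m+m_\chi$, respectively.

The conditional density of the $(x_j,w_j)$ is proportional to $\prod a_n(x_j)e^{-w_j}/w_j$ on the *admissible* configurations. These are the ones with $w_j\ge e^{-h(x_j)}$ and, for finite $b$, with the prescribed $\bar x_j$. The Jacobian of the map to $m$ is a confluent Vandermonde determinant. On the image of the admissible set, $m$ therefore has density

$$q(m)\propto\prod_j\frac{a_n(x_j)e^{-w_j}}{w_j^2\,W(x_j)^2z'(x_j)}\ \prod_{i<j}(z(x_i)-z(x_j))^{-4}.\tag{10}$$

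The total variation distance between the conditional laws of $m$ and $m+m_\chi$ is the conditional expectation of

$$\big(1-q(m+m_\chi)/q(m)\big)^+.\tag{11}$$

With probability tending to one, no point of $S$ has location within $\rho$ of $L^{-2}\mathbb Z$, or level within $1/L$ of $h(x_j)$. By (9) and the Hölder continuity of $h/L$, the configuration of $\mu^*$ is then admissible.

In passing from $\mu$ to $\mu^*$, each of the $O(L^2)$ factors in (10), other than the $a_n(x_j)$, changes by a factor $1+O(\rho e^{o(L)})$. For the remaining factors put $o_n(x)=\sup_{|y-x|\le\rho}|a_n(y)-a_n(x)|$. Then

$$\prod_{j\in S}\frac{a_n(x_j^*)}{a_n(x_j)}\ge1-\sum_{j\text{ principal}}\frac{o_n(x_j)}{a_n(x_j)}.$$

By bounded variation, the last sum has expectation at most $(2\log n+1)\int o_n\,dx=O(\rho\log n)$. Hence (11) tends to zero in probability, and so in mean. It follows that the laws of $(\mu^*,\mu_0,D)$ and $(\mu,\mu_0,D)$ merge in total variation.

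*Step 4. The sample does not detect the absorption.* Put $\Gamma=\mu+\chi+\mu_0$, $\Gamma^*=\mu^*+\mu_0$ and $d=f*\Gamma-f*\Gamma^*$. The total mass of $\Gamma$ is at least $\frac12e^{-\sqrt L}$. We claim that for some $\delta>0$ and all large $n$,

$$\int\frac{d(x)^2}{(f*\Gamma)(x)}\,dx\le n^{-1-\delta}.\tag{12}$$

Let $b<\infty$ and fix $x$. Let $P$ be the polynomial in $z$, of degree less than $2r$, which interpolates $f(x-y)/W(y)$ doubly at the $z(x_j)$. For $|y|\le B$, Hermite's remainder formula reads

$$f(x-y)-W(y)P(z(y))=\frac{A(y)}{2\pi i}\oint\frac{f(x-\zeta)\,z'(\zeta)}{A(\zeta)\,(z(\zeta)-z(y))}\,d\zeta .$$

The contour is the boundary of the rectangle $|\operatorname{Re}\zeta|\le2B$, $|\operatorname{Im}\zeta|\le\beta$.

On its horizontal sides $|\kappa(\zeta-x_j)|=1$, and on its vertical sides $|\kappa(\zeta-x_j)|\ge\tanh(\pi B/4\beta)$. So (7) gives $|A(\zeta)|\ge\frac14$ for large $n$. On the contour $z'(\zeta)/(z(\zeta)-z(y))$ is bounded, and Definition 1 gives $|f(x-\zeta)|\le e^{O(B)}f(x)$.

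The measure $\Gamma-\Gamma^*$ annihilates $WP(z)$, so (8) yields

$$|d(x)|\le e^{O(B)}f(x)\int A\,d(\chi+\mu^*)\le n^{-1/2-\gamma+o(1)}f(x).$$

Since $f*\Gamma\ge n^{-o(1)}f$, (12) follows.

Let $b=\infty$. Now $\Gamma-\Gamma^*$ annihilates the Taylor polynomial of degree $2r-1$ of $y\mapsto f(x-y)$. Put $\Theta(x)=\exp\{(\sqrt L|x|+L/2)/\tau^2\}$. Cauchy's estimate on the circle $|\zeta|=\sqrt L$ gives

$$|d(x)|\le4L(B/\sqrt L)^{2r}f(x)\Theta(x),$$

while $f*\Gamma\ge\frac12e^{-\sqrt L}f/\Theta$. By (b), $r\sim\lambda L$. Hence the integral in (12) is at most

$$e^{O(L)}(B/\sqrt L)^{4r}=n^{-\lambda(1-2\eta)+o(1)},$$

and (12) holds again.

If $b=0$, take $h=L/2$ and $\mu^*=\mu$, and omit Steps 1–3. The total mass of $\chi$ is at most $L^2n^{-(1+\varepsilon)/2}$, so (12) follows directly from the Lipschitz property of $\log f$.

In every case (12) bounds $\int(\sqrt{f*\Gamma}-\sqrt{f*\Gamma^*})^2dx$. Normalizing both measures multiplies this bound by at most $8e^{\sqrt L}$. The squared Hellinger distance is therefore $o(1/n)$, and the laws of samples of size $n$ merge in total variation.

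*Step 5. Conclusion.* Consider the joint law of $D$ and the sample, as the unnormalized mixing measure is changed. Dropping the points which are not principal changes this law by $o(1)$, since their relative mass is $o(1/n)$. By Step 4 we may then replace $\mu+\chi+\mu_0$ by $\mu^*+\mu_0$. By Step 3 we may replace the latter by $\mu+\mu_0$. Restoring the points outside $D$ which are not principal again costs $o(1)$, and produces $(X^\circ,D)$. □

In particular, for a simple Dirichlet process, with probability tending to one no atom with $(1+\varepsilon)Ls(x_j)<t_j\le\log n$ has a twin. Indeed, $D$ is asymptotically independent of $\Pi'$. Under independence, and when $\Pi'$ satisfies (a), the expected number of these atoms within $\delta_n$ of a principal location of $\Pi'$ is $O(L^2\delta_n\log n)$.

**6. Estimating the index.** Theorems 1 and 2 suggest that $X$ carries the same information about $u$ as the atoms within the horizon. We now prove this.

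DEFINITION 5. A one-to-one family of regular measures $\alpha_u$, indexed by an open set $U\subset\mathbb R^d$, is *smooth* if the variation of $a_u$ and each absolute moment are locally bounded in $u$, and if for each $u$ there is a vector function $\ell_u$ such that

$$\int\big(\sqrt{a_{u+v}}-\sqrt{a_u}-\tfrac12v^{\mathsf T}\ell_u\sqrt{a_u}\big)^2\log(2+|x|)\,dx=o(|v|^2).$$

We also require that $\int|\ell_u|^2\log(2+|x|)\,d\alpha_u<\infty$ and that $\int\ell_u\ell_u^{\mathsf T}d\alpha_u$ be nonsingular.

Let $P_u$ denote probability given $u$, with $G$ still random. Define

$$J(u)=\int\ell_u\ell_u^{\mathsf T}\,s_u\,d\alpha_u.\tag{13}$$

THEOREM 3. *Let $\alpha_u$ be a smooth family.*

(i) *Fix $u$, and let $\Lambda_n(v)$ be the likelihood ratio of $X$ for $u+v/\sqrt L$ against $u$. There are statistics $\Delta_n$ such that, under $P_u$, $\Delta_n\Rightarrow\mathscr N(0,J(u))$ and, for each $v$,*

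$$\log\Lambda_n(v)=v^{\mathsf T}\Delta_n-\tfrac12v^{\mathsf T}J(u)v+o_P(1).$$

(ii) *Let $H$ have a continuous positive density on $U$, and let $\tilde u$ be the vector of posterior medians. Under the joint law of $(u,X)$, the total variation distance between the posterior of the index and $\mathscr N(\tilde u,(LJ(u))^{-1})$ tends to zero in probability. Moreover $(LJ(u))^{1/2}(\tilde u-u)\Rightarrow\mathscr N(0,I)$.*

PROOF. (i) Write $s,\ell,J$ for the values at $u$, and put $u_n=u+v/\sqrt L$. The sequence $\alpha_{u_n}$ is near $\alpha_u$. For $k>0$ let $\Pi_k$ be the part of $\Pi$ with $t_j\le kLs(x_j)$. Let $\Delta_n^k$ be $L^{-1/2}\sum_{\Pi_k}\ell(x_j)$, centered at its $P_u$-mean.

The locations are sufficient for $\Pi_k$. Up to the bounded term in (1), which contributes $O(1/L)$ to the squared Hellinger distance, they form a superposition of $\lfloor L\rfloor$ independent copies of a Poisson model that is differentiable in quadratic mean. By [17, Theorem 7.2], the log likelihood ratio of $\Pi_k$ is

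$$v^{\mathsf T}\Delta_n^k-\tfrac12k\,v^{\mathsf T}Jv+o_P(1),\qquad\Delta_n^k\Rightarrow\mathscr N(0,kJ).$$

The two laws of $\Pi_k$ are therefore mutually contiguous, and their Hellinger affinity tends to $\exp(-kv^{\mathsf T}Jv/8)$. Under $P_{u_n}$, $\Delta_n^1\Rightarrow\mathscr N(Jv,J)$.

By Theorem 2, under both parameters the law of $X$ is within $o(1)$ of one and the same randomization of $\Pi_{1+\varepsilon}$. So the two laws of $X$ are contiguous. Letting $\varepsilon\to0$ also gives

$$\liminf E_u\sqrt{\Lambda_n(v)}\ge\exp(-v^{\mathsf T}Jv/8).\tag{14}$$

Now give $u$ and $u_n$ prior probability $\frac12$ each, and let $\Pi'$ be a posterior draw. In $\Delta_n^1$, replace $k=1$ by $1-\varepsilon$, and replace $\ell$ by a bounded Lipschitz function close to it in $L^2(s\alpha_u)$. The change has arbitrarily small limiting variance under $P_u$. By contiguity it is also small in probability under $P_{u_n}$. Corollary 1.1 applies to the modified sums, so $\Delta_n^1(\Pi)-\Delta_n^1(\Pi')\to0$ in probability.

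Let $\Delta_n$ be the vector of posterior medians of $\Delta_n^1$. By the weak symmetrization inequality, $\Delta_n-\Delta_n^1\to0$ in probability under both parameters. In particular, the dependence of $\Delta_n$ on $v$ is negligible under $P_u$.

Let $(\Lambda,\Delta)$ be a limit in law of $(\Lambda_n(v),\Delta_n)$ under $P_u$, along a subsequence. Put $Y=\exp(v^{\mathsf T}\Delta-\frac12v^{\mathsf T}Jv)$. Since $\Delta_n\Rightarrow\mathscr N(Jv,J)$ under $P_{u_n}$, Le Cam's third lemma [17, Theorem 6.6] gives $E(\Lambda\mid\Delta)=Y$. But (14) says that $E\sqrt\Lambda\ge E\sqrt Y$. Strict concavity of the square root forces $\Lambda=Y$, which proves (i).

(ii) We first show that $u'-u=O_P(L^{-1/2})$. Choose bounded Lipschitz functions $\varphi_1,\varphi_2,\dots$ which determine finite signed measures. The map $u\mapsto\int\varphi_i\,d\alpha_u$ has gradient $\int\varphi_i\ell_u\,d\alpha_u$, and these gradients span $\mathbb R^d$. Hence for a compact set $U_0\subset U$ and $u\in U_0$ there is an integer $k$ with

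$$\max_{i\le k}\Big|\int\varphi_i\,d(\alpha_{u'}-\alpha_u)\Big|\ge|u'-u|/k\qquad\text{for all }u'\in U_0.$$

Near $u$ this follows from differentiability. Elsewhere it follows from compactness and the one-to-one property. One choice of $U_0$ and $k$ serves with probability close to one, so Corollary 1.2 gives the claim.

The posterior density of $v=\sqrt L(u'-u)$ is proportional to $\Lambda_n(v)$ times the prior density at $u+v/\sqrt L$. For fixed $u$ and $v$, the variables $\Lambda_n(v)$ have mean one and are uniformly integrable, by contiguity. So on $\{|\Delta_n|\le C\}$,

$$\Lambda_n(v)-\exp(v^{\mathsf T}\Delta_n-\tfrac12v^{\mathsf T}Jv)\to0\quad\text{in mean.}$$

By dominated convergence the same holds for the integral of the absolute difference over any ball in $v$.

Conditioned on such a ball, the posterior of $v$ therefore merges with $\mathscr N(J^{-1}\Delta_n,J^{-1})$ conditioned on the ball. By the claim, the conditioning can be removed by taking the ball large. Taking medians gives $\sqrt L(\tilde u-u)=J^{-1}\Delta_n+o_P(1)$, and both assertions follow. □

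EXAMPLE 1. Let $b<\infty$, let the shape of $\alpha$ be known, and take $u=\log M$. Then $\ell=1$, and the information is $K\log n$, where $K=\int s\,d\alpha$. Without errors it would be $M\log n$. For Laplace errors $K=M/2$. If $0<b<\infty$, then

$$\frac12\int\frac{a(x)}{1+2\pi b\,a(x)}\,dx\le K<\frac M2.$$

The upper bound follows from (2). For the lower bound, note that in $L^2(\alpha)$

$$K=\max_\varphi\big\{\langle1,\varphi\rangle-\tfrac12\langle\varphi,\varphi\rangle-\langle\varphi,\mathscr G\varphi\rangle\big\}.$$

By (3), $\int g_b\,dx=\pi b$, so $\langle\varphi,\mathscr G\varphi\rangle\le\pi b\int\varphi^2a^2dx$. Now take $\varphi=1/(1+2\pi ba)$.

If in addition $\alpha$ is supported on an interval of length $l$, then (2) at a point of the interval gives $K\le1/(4g_b(l))$. With logistic or Cauchy errors, therefore, the coefficient of $\log n$ stays bounded however large $M$ is.

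**7. A location problem.** In Example 4 of [1], $\alpha_u=M\mathscr N(u,\sigma^2)$ with $M$ and $\sigma$ known, and both $H$ and the errors are normal. The Bayes estimate $E(u\mid X)$ is computed there for $n=2$. We find its risk for large $n$, allowing errors of any width. By translation invariance,

$$J=\sigma^{-4}\int(x-u)^2s_u(x)\,\alpha_u(dx)$$

does not depend on $u$.

PROPOSITION 2. *Let $\alpha_u=M\mathscr N(u,\sigma^2)$, and let $H$ be a nondegenerate normal distribution. Then*

$$E\{E(u\mid X)-u\}^2\sim\frac1{LJ}.$$

*If $b>0$, then $s_u(x)$ is a nonconstant, nondecreasing function of $|x-u|$, and $J>\sigma^{-2}\int s_u\,d\alpha_u$.*

PROOF. The risk equals $\frac12E(u'-u)^2$, and Theorem 3 gives $\sqrt L(u'-u)\Rightarrow\mathscr N(0,2/J)$. So it is enough to show that $L^2E(u'-u)^4$ is bounded.

The constants in the proof of Theorem 1 do not depend on $u$. Neither do the probabilities in Lemma 1, except that of the bound $|x_j|\le B$. That bound has overwhelming probability under the mixture, since $\int\alpha_u\,dH(u)$ has all moments. Thus Theorem 1, with $\varepsilon=\frac12$, holds in both directions with overwhelming probability.

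Let $k=\lfloor\frac14ML\inf s_u\rfloor$. With overwhelming probability the $k$ heaviest atoms of $G$ and of $G'$ have levels below $\frac12L\inf s_u$, and so have twins. Twins preserve rank, because the levels are separated by much more than $\delta_n$. Hence the mean locations $\bar x$ and $\bar x'$ of these two sets of atoms differ by at most $\delta_n$. On this event,

$$|u'-u|\le|\bar x-u|+|\bar x'-u'|+\delta_n.$$

Both $\bar x-u$ and $\bar x'-u'$ are $\mathscr N(0,\sigma^2/k)$. Schwarz's inequality disposes of the exceptional event, and the fourth moment is bounded.

For the second assertion take $u=0$ and $x_0>0$, and extend $s$ to $\Omega$ as in Proposition 1. On $\Omega\cap\{\operatorname{Re}z>x_0\}$ consider $s(z)-s(2x_0-\bar z)$. This function vanishes at the boundary and at infinity. It is superharmonic where it is negative, because $a(x)\le a(2x_0-x)$ for $x>x_0$. It is therefore nonnegative.

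Since $s$ is even and $x_0$ is arbitrary, $s$ is nondecreasing in $|x|$. It is not constant, for $s(0)$ is smaller than its limit at infinity. Hence $s$ and $x^2$ have positive covariance under $\alpha/M$, which is the stated inequality. □

For normal errors, equation (2) is invariant under a change of scale, apart from the value of $c$. Let $V_M$ be the variance of the probability measure $s\alpha$ when $\alpha=M\mathscr N(0,1)$. Then $V_M>1$, and the risk in Antoniak's example satisfies

$$E\{E(u\mid X)-u\}^2\sim\frac{2\sigma^2}{V_M}\cdot\frac{\log\log n}{\log n}.$$

The error variance does not enter the leading term. The factor $V_M$ appears because outlying atoms are screened least, and these are the atoms most informative about $u$.

**8. A counting problem.** Let $Z_n$ be the number of distinct values among $\theta_1,\dots,\theta_n$. Its prior distribution is asymptotically normal, with mean and variance $M\log n$. The horizon determines how much of this variance the observations remove.

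PROPOSITION 3. *Let $G\in\mathscr D(\alpha)$ with $\alpha$ regular and known. Put $K=\int s\,d\alpha$ if $b<\infty$, and $K=0$ for normal errors. There are statistics $z_n(X)$ such that the posterior distribution of*

$$\frac{Z_n-z_n(X)}{\{(M-K)\log n\}^{1/2}}$$

*converges weakly to $\mathscr N(0,1)$, in probability. For normal errors one may take $z_n=M\log n$.*

PROOF. Given $\Pi$, the expectation of $|Z_n-\#\{j:t_j\le\log n\}|$ is at most

$$\sum_{w_j\ge1/n}e^{-nw_j/T}+\sum_{w_j<1/n}nw_j/T.$$

On $\{1/C\le T\le C\}$ this has bounded mean. So we may replace $Z_n$ by the number of points with level at most $\log n$. With probability tending to one that number is $N_1+N_2$, where $N_1$ counts the points with $t_j\le Ls(x_j)$, and $N_2$ those with $Ls(x_j)<t_j\le\log n$.

Multiplying the horizon by $1\pm\varepsilon$ changes either centered count by a variable of variance $O(\varepsilon L)$. Using the factor $1-\varepsilon$, Corollary 1.1 and weak symmetrization show that $N_1$ differs from its posterior median by $o_P(\sqrt L)$.

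With the factor $1+\varepsilon$, $N_2$ becomes a function of $D$. It is Poisson with mean $(M-(1+\varepsilon)K+o(1))\log n$, and by Theorem 2 its posterior merges with this law. Letting $\varepsilon\to0$ proves the result, with $z_n$ equal to the posterior median of $N_1$ plus $EN_2$.

For normal errors $L=o(\log n)$, so $N_1-EN_1=o_P(\sqrt{\log n})$. Since $EN_1+EN_2=M\log n+O(1)$, the last assertion follows. □

Laplace errors thus leave half of the prior variance of $Z_n$ in the limit, and logistic or Student errors leave more than half. With normal errors the posterior has the same normal limit as the prior.
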